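\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Benign overfitting without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a small-ball assumption alone controls the smallest singular value of a wide random matrix. Suppose that each of $N$ independent rows stays at distance $\delta$ from any fixed affine subspace of dimension $2N$, except with probability $e^{-N}$. Then the smallest singular value is at least $c\delta$, except with exponentially small probability. The coordinates of a row may be arbitrarily dependent, and no moment or bound on the norm is needed. The usual distance argument gives only $\delta/\sqrt N$. The proof tilts the rows towards the bad event and shows that an extremal tilt has short rows in a suitable Euclidean norm. We deduce a one-sided Dvoretzky--Milman theorem for ellipsoids, and a sufficient condition for benign overfitting that applies to inputs with no covariance matrix.
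\end{abstract}

\section{Introduction}

The minimum norm interpolant of noisy linear data can predict well. Bartlett, Long, Lugosi and Tsigler \cite{BLLT} described this benign overfitting in terms of effective ranks, and their bounds were developed in \cite{TB,CL}. A central point is that the $N\times p$ design matrix $\X$, where $p>N$, has a large smallest singular value. The noise can then be fitted by a short vector.

Shang \cite{Shang} proposed that this happens because the input is well spread, in the sense of the weak small-ball assumption of Mendelson and Paouris \cite{MP}, and that concentration plays no role. His argument passes from a net to the sphere through an upper bound on $\|\X\|$. As a result, moments of the input enter his probability estimate, and the proposal is left untested in its pure form. \emph{Does the small-ball assumption bound the smallest singular value from below when nothing at all is known about the size of the rows?}

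We show that it does. The rows may have different laws, and may be enormous in directions and at scales that vary from one realization to the next. This is the obstacle to any net: a small change in the coefficients of $\sum_i a_iX_i$ can move the sum arbitrarily far.

Later work on heavy-tailed benign overfitting keeps moment assumptions. Lecu\'e and Shang \cite{LS} identified the relevant property of $\X$ as a Dvoretzky--Milman theorem, and obtained the Gaussian rates with about $\log N$ moments. For $\ell_q$ norms, \cite{ALSS} contains lower bounds under fourth moments and independent coordinates. In random matrix theory, the bound of Rudelson and Vershynin \cite{RV} has been extended to independent entries with finite variance \cite{RT,Liv,DF} and to independent isotropic log-concave vectors \cite{FLM}. These proofs control the Hilbert--Schmidt norm, or a regularized version of it, in place of the operator norm. The small-ball method of \cite{KM} concerns the opposite shape, with more independent vectors than dimensions.

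The closest earlier result is due to Tikhomirov \cite{Tik}. He removed all moment assumptions for shifts of matrices with i.i.d.\ entries and aspect ratio bounded away from one. His proof splits each entry into a bounded part and a remainder, and relies on the independence of the entries. No such splitting is available for a general random vector. Theorem \ref{thm:main} below, combined with the distance estimate \cite[Corollary 6]{Tik}, recovers his theorem. To our knowledge it is the first bound of this strength for dependent coordinates with no control of the size of the rows.

\subsection{Background and notation}

We observe $Y_i=\langle X_i,\alpha^*\rangle+\xi_i$ for $i\le N$. The matrix $\X$ has rows $X_i\in\R^p$, and $\hat\alpha=\X^\dagger\mathbf Y$ is the minimum norm interpolant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms, and $P_E$ for the orthogonal projection onto $E$. Set
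\[
\smin(\X)=\min_{a\in S^{N-1}}\Big|\sum_{i=1}^Na_iX_i\Big|,\qquad
Q_n(X,\delta)=\sup_{\dim F\le n}\PP\{\dist(X,F)\le\delta\},
\]
where the supremum is over affine subspaces. For a family $(X_i)$ we write $Q_n(\delta)=\max_iQ_n(X_i,\delta)$.

In the statistical results $X=\Sigma^{1/2}Z$, where $\Sigma$ is positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. We do not assume that $Z$ is isotropic, so $\Sigma$ is only a scale matrix. The effective ranks of \cite{BLLT} are
\[
r_h(\Sigma)=\frac{\sum_{j>h}\lambda_j}{\lambda_{h+1}},\qquad
R_h(\Sigma)=\frac{(\sum_{j>h}\lambda_j)^2}{\sum_{j>h}\lambda_j^2}.
\]
For a random vector, $\Var W=\E|W-\E W|^2$. Relative entropy is denoted by $D(\cdot\|\cdot)$.

\subsection{Structure of this paper}

Section \ref{sec:prelim} develops the tools and Section \ref{sec:main} states the results. Section \ref{sec:est} proves the singular value bound, and with it the bound on the estimation error. Section \ref{sec:pred} treats the prediction error. Section \ref{sec:disc} discusses sharpness and limitations.

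\section{Preliminaries}\label{sec:prelim}

\subsection{Small ball method}

\begin{definition}[\cite{MP}]
A random vector $Z\in\R^p$ satisfies the weak small-ball assumption (wSBA) with constants $\mathcal L,\kappa$ if
\[
\PP\{|P_EZ-z|\le\kappa\sqrt d\}\le(\mathcal L\kappa)^d
\]
whenever $1\le d\le p-1$, $E$ is a subspace of dimension $d$, and $z\in\R^p$.
\end{definition}

Put $\tau_k=\kappa\,(\sum_{j>k}\lambda_j)^{1/2}$. We only consider indices $k$ with $\tau_k>0$. The wSBA will be used through the following lemma alone.

\begin{Lemma}\label{lem:flat}
If $Z$ satisfies the wSBA and $1\le n<k<p$, then
\[
Q_n(\Sigma^{1/2}Z,\tau_k/\sqrt2)\le2(\mathcal L\kappa)^{k-n}.
\]
\end{Lemma}

\begin{proof}
Let $\dim F\le n$, and let $P$ be the orthogonal projection whose kernel is the direction of $F$. The squared singular values of $P\Sigma^{1/2}$ satisfy $\sigma_j\ge\lambda_{j+n}$. The singular value decomposition gives
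\[
\dist(\Sigma^{1/2}Z,F)^2\ge\sum_j\sigma_j\zeta_j^2,\qquad \zeta_j=\langle Z,u_j\rangle-z_j,
\]
with orthonormal $u_j$ and constants $z_j$. Let $d=k-n$, $\sigma_j'=\min(\sigma_j,\sigma_d)$ and $T=\sum_j\sigma'_j$. Then $T\ge d\sigma_d$ and $\kappa^2T\ge\tau_k^2$.

The numbers $d\sigma_j'/T$ lie in $[0,1]$ and sum to $d$. They are therefore the inclusion probabilities of a random $d$-element set $J$, which we take independent of $Z$. If the distance is at most $\tau_k/\sqrt2$, then $\E_J\sum_{j\in J}\zeta_j^2\le\kappa^2d/2$, so $\sum_{j\in J}\zeta_j^2\le\kappa^2d$ with $J$-probability at least $1/2$. For fixed $J$ this last event has probability at most $(\mathcal L\kappa)^d$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Extremal tilts}

Fix $\theta\in(0,1)$ and weights $w_1,\dots,w_n\in(0,1)$ with sum $1$. Put $q_i=1/(1-\theta w_i)$.

\begin{definition}
Random vectors $W_1,\dots,W_n$ are \emph{almost independent} if, for all bounded measurable $g_i\ge0$,
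\begin{equation}\label{eq:BL}
\E\prod_ig_i(W_i)\le\prod_i\big(\E g_i(W_i)^{q_i}\big)^{1/q_i}.
\end{equation}
\end{definition}

By Jensen's inequality, this property survives if each $W_i$ is replaced by a function of $W_i$ and of its own independent source of randomness. Inequality \eqref{eq:BL} is of Brascamp--Lieb, or hypercontractive, type. Its links with entropy and with correlation, used in the next two lemmas, are classical \cite{AG,CCE}.

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product of finitely supported probability measures. For a subset $A$ of its support define
\[
\capa(A)=\max\Big\{\int_A\prod_if_i(x_i)\,d\mu(x):\ f_i\ge0,\ \|f_i\|_{L_{q_i}(\mu_i)}=1\Big\}.
\]
This set function is monotone and subadditive, and $\mu(A)\le\capa(A)$. If $A\neq\emptyset$ and $(f_i)$ is a maximizer, we call the probability measure
\[
\nu=\capa(A)^{-1}\,1_A\prod_if_i\cdot\mu
\]
an \emph{extremal tilt} for $A$. Its marginals are denoted by $\nu_i$.

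\begin{Lemma}\label{lem:tilt}
Under an extremal tilt the coordinates are almost independent. Moreover,
\begin{gather}
\capa(A')\ge\nu(A')\capa(A)\quad\text{for }A'\subset A,\label{eq:restrict}\\
\log\capa(A)\le-\theta\sum_iw_iD(\nu_i\|\mu_i).\label{eq:entropy}
\end{gather}
\end{Lemma}

\begin{proof}
Comparing $(f_i)$ with $(g_if_i)$ gives
\[
\E_\nu\prod_ig_i\le\prod_i\Big(\int g_i^{q_i}f_i^{q_i}\,d\mu_i\Big)^{1/q_i},
\]
with equality when all $g_i=1$. Differentiating at that point shows that $\nu_i=f_i^{q_i}\mu_i$, and \eqref{eq:BL} follows. Testing $\capa(A')$ with the same $f_i$ gives \eqref{eq:restrict}. Finally, since $\mu$ is a product measure,
\[
\sum_iD(\nu_i\|\mu_i)\le D(\nu\|\mu)=-\log\capa(A)+\sum_i(1-\theta w_i)D(\nu_i\|\mu_i).\qedhere
\]
\end{proof}

\subsection{Sums of almost independent vectors}

\begin{Lemma}\label{lem:var}
If $W_1,\dots,W_n$ are almost independent and finitely valued, then
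\[
\Big|\Var\sum_iW_i-\sum_i\Var W_i\Big|\le\theta\sum_i\Var W_i.
\]
\end{Lemma}

\begin{proof}
Let $i\ne j$, and let $g,h$ be centered real functions of $W_i$ and $W_j$ respectively. Apply \eqref{eq:BL} to $1+tg$ and $1+th$ and expand to second order in $t$. This gives $2\E gh\le(q_i-1)\E g^2+(q_j-1)\E h^2$. Write $v_i=\Var W_i$. Rescaling $g,h$ and summing over coordinates, we get
\[
|\E\langle W_i-\E W_i,W_j-\E W_j\rangle|\le\sqrt{(q_i-1)(q_j-1)v_iv_j}.
\]
Since $q_i-1=\theta w_iq_i$, the sum of the right side over $i\neq j$ is
\[
\Big(\sum_i\sqrt{\theta w_iq_iv_i}\Big)^2-\sum_i(q_i-1)v_i\le\sum_i\big(1-(1-\theta)q_i\big)v_i\le\theta\sum_iv_i.\qedhere
\]
\end{proof}

We also need to transfer exponentially small probabilities. We use the sharp Young inequality \cite{Bec,BL} in the following form: for probability densities $p_1,\dots,p_n$ on $\R^d$,
\begin{equation}\label{eq:young}
\big\|p_1^{1-w_1}*\dots*p_n^{1-w_n}\big\|_\infty
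\le\prod_i\Big(\frac{w_i^{w_i}}{(1-w_i)^{1-w_i}}\Big)^{d/2}
\le e^{d/2}\prod_iw_i^{dw_i/2}.
\end{equation}

\begin{Lemma}\label{lem:transfer}
There is $c_\theta>0$, depending only on $\theta$, with the following property. Let $S=\sum_iW_i$ be a sum of almost independent vectors in $\R^p$, and let $\tilde S$ be a sum of independent vectors with the same individual laws. Then
\[
\E e^{-|S|^2/2}\le6\big(\E e^{-|\tilde S|^2/2}\big)^{c_\theta}.
\]
\end{Lemma}

\begin{proof}
Fix an integer $d\ge1$ and $\beta>0$. Let $\Gamma$ be a $d\times p$ standard Gaussian matrix and let $G_i$ be standard Gaussian vectors in $\R^d$, independent of each other and of $(W_i)$. Set $O_i=\sqrt{2\beta}\,\Gamma W_i+\sqrt{w_i}\,G_i$.

Condition on $\Gamma$, and let $p_i$ be the density of $O_i$. The density $\varphi_i$ of $\sqrt{w_i}G_i$ is at most $(2\pi w_i)^{-d/2}$. By \eqref{eq:BL}, the joint density of $(O_i)$ at $(y_i)$ is
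\[
\E\prod_i\varphi_i(y_i-\sqrt{2\beta}\,\Gamma W_i)\le
\Big(\prod_ip_i(y_i)\Big)^{1-\theta}\Big(\prod_i\frac{p_i(y_i)^{1-w_i}}{(2\pi w_i)^{dw_i/2}}\Big)^{\theta}.
\]
Integrate against $\exp(-|\sum_iy_i|^2/2)$ and apply H\"older's inequality. By \eqref{eq:young}, the integral of the second bracket is at most $e^{d/2}$. Now average over $\Gamma$, using Jensen's inequality on the right. Given $(W_i)$, the vector $\sum_iO_i$ is centered Gaussian with covariance $(1+2\beta|S|^2)I_d$, and the same holds for the independent version. We obtain
\begin{equation}\label{eq:poly}
\E(1+\beta|S|^2)^{-d/2}\le(2e)^{\theta d/2}\Big(\E(1+\beta|\tilde S|^2)^{-d/2}\Big)^{1-\theta}.
\end{equation}

Write $\E e^{-|\tilde S|^2/2}=e^{-h}$, so that $\PP\{|\tilde S|^2\le h\}\le e^{-h/2}$. Let $L=2/(1-\theta)$, $B=e^{2L}$ and $d=\lfloor h/(2L)\rfloor$. If $d\ge1$, take $\beta=B/h$. The right side of \eqref{eq:poly} is then at most $e^d(2e^{-Ld})^{1-\theta}\le2e^{-d}$. Since $\beta d\le B$, the left side is at least $\E e^{-B|S|^2/2}\ge(\E e^{-|S|^2/2})^B$. Hence
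\[
\big(\E e^{-|S|^2/2}\big)^B\le2e^{-d}\le6e^{-h/(2L)}.
\]
This is also true when $d=0$. Take $c_\theta=1/(2LB)$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
For every $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ such that the following holds. Let $X_1,\dots,X_N$ be any independent random vectors in $\R^p$. Then for every integer $1\le m\le N$ and every $\delta>0$,
\[
\PP\Big\{\smin(\X)\le c\,\delta\sqrt{\frac mN}\Big\}\le\frac{N}{cm}\,e^{\gamma m}\,Q_{N+m}(\delta)^{1-\gamma}.
\]
\end{thm}

The statement in the abstract is the case $m=N$, $\gamma=1/4$. For comparison, a unit vector has a coordinate of size at least $N^{-1/2}$, and conditioning on the other rows gives the standard bound
\begin{equation}\label{eq:standard}
\PP\{\smin(\X)\le\delta/\sqrt N\}\le NQ_{N-1}(\delta).
\end{equation}
So testing against subspaces with about $m$ more dimensions gains a factor $\sqrt m$.

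In the next two statements we fix $\omega\in(0,1)$ and assume $\mathcal L\kappa\le\omega$. The constants $c,C>0$ depend only on $\omega$.

\begin{cor}[One-sided Dvoretzky--Milman theorem]\label{cor:DM}
Let $X_i=\Sigma^{1/2}Z_i$, where the $Z_i$ are independent and satisfy the wSBA. For $N+2\le k<p$,
\[
\PP\Big\{\smin(\X)\le c\,\tau_k\sqrt{1-N/k}\Big\}\le\frac{Ck}{k-N}(\mathcal L\kappa)^{(k-N)/4}.
\]
\end{cor}

For instance, let $r_0(\Sigma)\ge16N$ and $k=\lfloor r_0(\Sigma)/2\rfloor$. Then $\X$ maps the unit ball of $\R^p$ onto a set containing the ball of radius $c\kappa\sqrt{\tr\Sigma}$, with probability at least $1-Ce^{-cr_0(\Sigma)}$. Up to constants, this is the Gaussian statement used in \cite[Section 6.2]{Shang}.

Without second moments the squared prediction risk may be infinite, so we bound the error at a test point in probability.

\begin{thm}\label{thm:stat}
Let $X_0,\dots,X_N$ be independent copies of $X=\Sigma^{1/2}Z$, where $Z$ satisfies the wSBA. Let $8N\le k<p$ and $\tau=\tau_k$.

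\emph{(i)} With probability at least $1-C(\mathcal L\kappa)^{k/8}$, for all $\alpha^*\in\R^p$ and $\xi\in\R^N$,
\[
|\hat\alpha-\alpha^*|\le|\alpha^*|+C|\xi|/\tau.
\]

\emph{(ii)} Let the $\xi_i$ be i.i.d., centered, of variance $\sigma^2$, and independent of the inputs. Choose any subspace $E$ of dimension $h\le N$ and any label $\chi\in\{0,1\}$ jointly distributed with $X$. Let $U,U'$ be independent copies of $\chi P_{E^\perp}X$, and put
\[
\Delta^2=\frac{|\alpha^*|^2\tau^2}{N}+\sigma^2\Big(\frac hN+\frac{N\,\E\langle U,U'\rangle^2}{\tau^4}+\PP\{\chi=0\}\Big).
\]
Then for all $R,u>0$,
\[
\PP\big\{|\langle X_0,\hat\alpha-\alpha^*\rangle|>Cu^3R^2\Delta\big\}
\le\PP\{\dist(X,E)>R\tau\}+\frac{2h}N+\frac2{u^2}+C(\mathcal L\kappa)^{k/8}.
\]
\end{thm}

The label is a truncation made only in the analysis: $\hat\alpha$ interpolates every observation. Consider a sequence of problems with $N\to\infty$, $h/N\to0$, $\Delta\to0$ and $\dist(X,E)/\tau$ tight. By (ii), the prediction error tends to zero in probability.

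\subsection{Example}

Let $Z$ be drawn from an isotropic law with probability $1-\eta$, and from a second law with probability $\eta$. Assume that both laws satisfy the wSBA with fixed constants. Nothing else is assumed about the second law. Let $\chi=1$ in the first case and $\chi=0$ in the second.

Suppose that $r_h(\Sigma)\ge16N$ for some $h\le N$. Let $E$ be spanned by the top $h$ eigenvectors of $\Sigma$, and take $k=8N$. Then
\[
\tau^2\ge\frac{\kappa^2}2\sum_{j>h}\lambda_j,\qquad
\E\langle U,U'\rangle^2\le\sum_{j>h}\lambda_j^2,\qquad
\PP\{\dist(X,E)>R\tau\}\le\eta+\frac2{\kappa^2R^2}.
\]
Consequently, up to a factor depending on $\kappa$,
\[
\Delta^2\lesssim\frac{|\alpha^*|^2}{N}\sum_{j>h}\lambda_j+\sigma^2\Big(\frac hN+\frac N{R_h(\Sigma)}+\eta\Big).
\]
The noise term is the rate of \cite{BLLT} plus $\sigma^2\eta$. For a concrete case, let $\lambda_j=1$ for $j\le h$ and $\lambda_j=1/p$ for $j>h$, and fix $\sigma$. Overfitting is benign in probability when $h=o(N)$, $N=o(p)$, $|\alpha^*|^2=o(N)$ and $\eta=o(1)$, however large the contaminating rows are.

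\section{Estimation Error}\label{sec:est}

Since $\hat\alpha-\alpha^*=(\X^\dagger\X-I)\alpha^*+\X^\dagger\xi$, we have
\[
|\hat\alpha-\alpha^*|\le|\alpha^*|+|\xi|/\smin(\X).
\]
Thus Theorem \ref{thm:stat}(i) follows from Corollary \ref{cor:DM}.

\begin{proof}[Proof of Corollary \ref{cor:DM}]
Let $d=k-N$, $m=\min(N,\lfloor d/2\rfloor)$ and $\gamma=\frac14\min(1,\log(1/\omega))$. Then $m/N\ge d/(3k)$ and $e^{\gamma m}\le(\mathcal L\kappa)^{-d/8}$. Lemma \ref{lem:flat} gives $Q_{N+m}(\tau_k/\sqrt2)^{1-\gamma}\le2(\mathcal L\kappa)^{3d/8}$. Apply Theorem \ref{thm:main}.
\end{proof}

The rest of this section proves Theorem \ref{thm:main}, in three steps. First, we show that almost independent vectors with well distributed directions must be short if they always satisfy an approximate linear relation with nearly fixed coefficients. Second, we apply this to an extremal tilt of the bad event. Under that tilt a net argument becomes possible, although it is not possible under the original law. Third, we take a union bound over the approximate values of the coefficients.

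\subsection{An approximate relation forces short vectors}

For $V\in\R^p$ and $y\ge0$ write $V^{[y]}=V+yV/|V|$, with $0^{[y]}=0$. Thus $bV=V^{[(b-1)|V|]}$ for $b\ge1$.

We use random rounding, with a mesh adapted to the length of each vector as in \cite{RT,Liv}. Given vectors $V_i$, numbers $b_i\ge1$ and $t>0$, round the numbers $(b_i-1)|V_i|/t$ independently to neighbouring integers $J_i^*$, preserving their means. Then
\begin{equation}\label{eq:round}
\E\Big|\sum_iV_i^{[tJ_i^*]}\Big|^2=\Big|\sum_ib_iV_i\Big|^2+t^2\sum_i\Var J_i^*.
\end{equation}

\begin{Lemma}\label{lem:short}
There is $\varepsilon=\varepsilon(\theta)\in(0,1/40]$ with the following property. Let $V_1,\dots,V_n$ be almost independent, finitely valued vectors in $\R^p$. Put $\rho_i=|V_i|$ and let $s>0$. Suppose that
\begin{equation}\label{eq:position}
\sum_i\E\frac{V_iV_i^T}{s^2/n+\rho_i^2}\preceq\frac1{16}I,
\end{equation}
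and that almost surely there is $b\in[1,1+\varepsilon]^n$ with $|\sum_ib_iV_i|\le s$. Then, with $t_0=s/\sqrt{\varepsilon n}$,
\[
\mathcal N(v):=\sum_i\PP\{\rho_i\ge v\}\le n\sqrt{t_0/v}\qquad\text{for all }v>0.
\]
\end{Lemma}

\begin{proof}
We may assume that $\mathcal N$ is not identically zero. Let $t>0$ maximize $\sqrt v\,\mathcal N(v)$ and put $K=\mathcal N(t)\le n$. It suffices to prove $Kt^2\le s^2/\varepsilon$, because then
\[
K\sqrt t=K^{3/4}(Kt^2)^{1/4}\le n\sqrt{t_0}.
\]
Suppose this fails, and rescale so that $t=1$. We then have
\begin{equation}\label{eq:scaled}
s^2<\varepsilon K,\qquad \mathcal N(1)=K,\qquad \mathcal N(v)\le\frac K{\sqrt v},\qquad
\sum_i\E\frac{V_iV_i^T}{1+\rho_i^2}\preceq\frac1{16}I.
\end{equation}

\emph{Step 1: $K$ is large.} Let $m_2=\sum_i\E\rho_i^2$, so that $m_2\ge K>s^2$. Splitting at $\rho_i=1$ gives
\[
\sum_i\E\rho_i\le\int_0^1\mathcal N(v)\,dv+\sqrt{Km_2}\le3\sqrt{Km_2}.
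\]
By Lemma \ref{lem:var}, $\E(\sum_i\rho_i)^2\le(9K+2)m_2$. The relation gives $|\sum_iV_i|\le s+\varepsilon\sum_i\rho_i$, and therefore
\[
\E\Big|\sum_iV_i\Big|^2\le(2\varepsilon+4\varepsilon^2+18\varepsilon^2K)\,m_2.
\]
On the other hand, \eqref{eq:position} and the Cauchy--Schwarz inequality give $|\E V_i|^2\le(s^2/n+\E\rho_i^2)/16$. Hence $\sum_i\Var V_i\ge\frac78m_2$, and Lemma \ref{lem:var} yields $\E|\sum_iV_i|^2\ge\frac78(1-\theta)m_2$. If $\varepsilon\le(1-\theta)/16$, we conclude that
\begin{equation}\label{eq:Klarge}
K\ge\frac{1-\theta}{36\varepsilon^2}.
\end{equation}

\emph{Step 2: the relation can be guessed.} Given $(V_i)$, let the $J_i$ be independent geometric variables on $\{0,1,2,\dots\}$ with means $u_i=\varepsilon\rho_i$. Put $W_i=V_i^{[J_i]}$ and $S=\sum_iW_i$. The $W_i$ are almost independent.

Fix $(V_i)$ and a relation $b$. Compare $J_i$ with the rounding $J_i^*$ in \eqref{eq:round}, taken with $t=1$, whose mean is at most $u_i$. Let
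\[
\phi(u)=\log(1+u)+u\log(1+1/u),\qquad\phi(0)=0.
\]
For $u_i>0$ we have $-\log\PP\{J_i=j\}=\log(1+u_i)+j\log(1+1/u_i)$. So the relative entropy of $J_i^*$ with respect to $J_i$ is at most $\phi(u_i)$. Also $\Var J_i^*\le\log(1+u_i)\le\phi(u_i)$, because a rounding with mean $y$ has variance $y(1-y)$ if $y\le1$, and at most $1/4$ in general. Both bounds are trivial if $u_i=0$. The variational inequality for relative entropy and \eqref{eq:round} now give
\[
\log\E\big[e^{-|S|^2/2}\,\big|\,(V_i)\big]\ge-\frac{s^2}2-\frac32\sum_i\phi(\varepsilon\rho_i).
\]
Since $\phi'(u)=\log(1+1/u)$, it follows from \eqref{eq:scaled} that
\[
\sum_i\E\phi(\varepsilon\rho_i)\le K\sqrt\varepsilon\int_0^\infty\frac{\log(1+1/u)}{\sqrt u}\,du=2\pi\sqrt\varepsilon K.
\]
By Jensen's inequality,
\begin{equation}\label{eq:lower}
\E e^{-|S|^2/2}\ge e^{-10\sqrt\varepsilon K}.
\end{equation}

\emph{Step 3: the independent sum is rarely small.} Let $\tilde S$ be as in Lemma \ref{lem:transfer}, let $(V_i',W_i')$ be an independent copy of $(V_i,W_i)$, and let $g$ be standard Gaussian in $\R^p$. Write the Gaussian kernel as a Fourier integral, as in Esseen's method, and use $|z|\le e^{-(1-|z|^2)/2}$. This gives
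\[
\E e^{-|\tilde S|^2/2}\le\E_g\exp\Big(-\frac12\sum_i\E\big(1-\cos\langle g,W_i-W_i'\rangle\big)\Big).
\]
Let $\mathcal E_i=\{|V_i|\le16,\ |V_i'|\le16\}$. On $\mathcal E_i$ both geometric variables vanish with conditional probability at least $(1+16\varepsilon)^{-2}\ge1/2$. Hence
\[
\E e^{-|\tilde S|^2/2}\le\E_ge^{-\psi(g)/4},\qquad
\psi(g)=\sum_i\E\big(1-\cos\langle g,V_i-V_i'\rangle\big)1_{\mathcal E_i}.
\]

We first bound the mean of $\psi$. Fix $V_i$ with $\rho_i\ge1$, and let $z=V_i/\rho_i$. If $|V_i-V_i'|\le1/4$, then $\langle V_i',z\rangle\ge3/4$ and $|V_i'|^2\le\langle V_i',z\rangle^2+1/16$, so
\[
\frac{\langle V_i',z\rangle^2}{1+|V_i'|^2}\ge\frac13.
\]
By \eqref{eq:scaled} this has probability at most $3/16$. Therefore
\[
\sum_i\PP\big(\mathcal E_i\cap\{|V_i-V_i'|>1/4\}\big)\ge\frac{13}{16}K-2\mathcal N(16)\ge\frac5{16}K,
\]
and $\E\psi(g)\ge\frac5{16}(1-e^{-1/32})K\ge K/110$.

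Next, \eqref{eq:scaled} gives $\sum_i\E(V_i-V_i')(V_i-V_i')^T1_{\mathcal E_i}\preceq\frac{257}4I$. Since $1-\cos y=2\sin^2(y/2)$, Minkowski's inequality shows that $\sqrt\psi$ is $6$-Lipschitz. By the Gaussian Poincar\'e inequality, $(\E\sqrt\psi)^2\ge K/110-36$. This is at least $K/220$ when $\varepsilon$ is small, by \eqref{eq:Klarge}. Gaussian concentration for $\sqrt\psi$ then gives
\begin{equation}\label{eq:upper}
\E e^{-|\tilde S|^2/2}\le2e^{-c_0K},
\end{equation}
with an absolute constant $c_0>0$.

\emph{Step 4: contradiction.} Lemma \ref{lem:transfer}, \eqref{eq:lower} and \eqref{eq:upper} give
\[
e^{-10\sqrt\varepsilon K}\le12e^{-c_0c_\theta K}.
\]
If $20\sqrt\varepsilon\le c_0c_\theta$, this bounds $K$ by a constant depending only on $\theta$. For small enough $\varepsilon$ that contradicts \eqref{eq:Klarge}.
\end{proof}

\subsection{Coefficients in a box}

From now on $\theta=\sqrt{1-\gamma}$, $\varepsilon$ is given by Lemma \ref{lem:short}, and $c_1=(1-\theta)\sqrt{\varepsilon/2}$.

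\begin{Lemma}\label{lem:box}
Let $X_1,\dots,X_n$ be independent and finitely valued, and let $a\in S^{n-1}$ have nonzero coordinates. For every $\delta>0$,
\[
\PP\Big\{\exists\,b\in[1,1+\varepsilon]^n:\ \Big|\sum_ib_ia_iX_i\Big|\le c_1\delta\Big\}\le4e^{15n}Q_{32n}(\delta)^{1-\gamma}.
\]
\end{Lemma}

\begin{proof}
The case $n=1$ is immediate, so let $n\ge2$. Take $w_i=a_i^2$ and $s=c_1\delta$, and let $\mu_i$ be the law of $X_i$. Regard the event as a subset $A$ of the support of $\mu$. We may assume that it is nonempty. Let $\nu$ be an extremal tilt for $A$.

\emph{Choice of a Euclidean norm.} We use a regularized form of the scaling of Tyler \cite{Ty} and Forster \cite{Fo}. The function
\[
M\longmapsto\tr M-\log\det M+16\sum_i\E_\nu\log\big(s^2/n+a_i^2x_i^TMx_i\big)
\]
on positive definite matrices tends to $+\infty$ at the boundary and at infinity. Let $M$ be a minimizer, and put $V_i=a_iM^{1/2}x_i$. The gradient vanishes at $M$, which reads
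\[
M+16\sum_i\E_\nu\frac{V_iV_i^T}{s^2/n+|V_i|^2}=I.
\]
So \eqref{eq:position} holds, $M\preceq I$, and $\tr(I-M)\le16n$. Let $H$ be spanned by the eigenvectors of $M$ with eigenvalue less than $1/2$. Then
\begin{equation}\label{eq:H}
\dim H\le32n,\qquad|M^{1/2}y|^2\ge\tfrac12\dist(y,H)^2\quad\text{for all }y.
\end{equation}
From here on $M$ is fixed, and $V_i$ is a fixed function of $x_i$.

\emph{A net for half of the tilt.} By Lemma \ref{lem:tilt} and $M\preceq I$, the $V_i$ satisfy the hypotheses of Lemma \ref{lem:short} under $\nu$. Thus
\[
\E_\nu\sum_i\log(1+|V_i|/t_0)\le n\int_0^\infty\frac{dv}{(1+v)\sqrt v}=\pi n.
\]
Let $A'\subset A$ be the set on which the sum is at most $2\pi n$. Then $\nu(A')\ge1/2$, so $\capa(A)\le2\capa(A')$ by \eqref{eq:restrict}.

Take a point of $A'$ and apply \eqref{eq:round} with $t=t_0$. Since $s^2+nt_0^2/4\le s^2/\varepsilon$, the point belongs to one of the sets
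\[
A_j=\Big\{x:\ \Big|\sum_iV_i^{[t_0j_i]}\Big|^2\le s^2/\varepsilon\Big\},\qquad j\in\{0,1,2,\dots\}^n,
\]
with $1+j_i\le2(1+|V_i|/t_0)$. In particular $\prod_i(1+j_i)\le e^{7n}$. The number of such $j$ is at most $e^{14n}\sum_j\prod_i(1+j_i)^{-2}\le e^{15n}$. By subadditivity,
\begin{equation}\label{eq:net}
\mu(A)\le\capa(A)\le2e^{15n}\sup_j\capa(A_j).
\end{equation}

\emph{One point of the net.} Fix $j$ with $A_j\neq\emptyset$, and let $\nu'$ be an extremal tilt for $A_j$. For fixed $y\ge0$, the vector $V$ is recovered from $V^{[y]}$ by subtracting the nearest point of the centered ball of radius $y$. This map is $1$-Lipschitz, so $\Var V\le\Var V^{[y]}$. Lemmas \ref{lem:tilt} and \ref{lem:var} give
\[
(1-\theta)\sum_i\Var_{\nu'}V_i\le s^2/\varepsilon=\tfrac12(1-\theta)^2\delta^2.
\]
Let $F_i=\E_{\nu'}x_i+H$. By \eqref{eq:H},
\[
\sum_iw_i\E_{\nu'}\dist(x_i,F_i)^2\le(1-\theta)\delta^2.
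\]
The sets $T_i=\{x_i:\dist(x_i,F_i)\le\delta\}$ therefore satisfy $\sum_iw_i\nu_i'(T_i)\ge\theta$, whereas $\mu_i(T_i)\le Q:=Q_{32n}(\delta)$. By data processing,
\[
D(\nu_i'\|\mu_i)\ge\nu_i'(T_i)\log(1/Q)-\log2.
\]
Now \eqref{eq:entropy} gives $\capa(A_j)\le2Q^{\theta^2}=2Q^{1-\gamma}$. Insert this into \eqref{eq:net}.
\end{proof}

\subsection{Lower bound of the smallest singular value}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that the $X_i$ are finitely valued. Indeed, choose finitely valued functions $X_i^{(r)}$ of $X_i$ that converge to $X_i$ in probability. Then $\smin(\X^{(r)})\to\smin(\X)$ in probability, and
\[
Q_n(X_i^{(r)},\delta/2)\le Q_n(X_i,\delta)+\PP\{|X_i^{(r)}-X_i|>\delta/2\}.
\]
So the finitely valued case implies the general one, with $c/4$ in place of $c$.

We condition on the rows outside a block, as in \cite{RV}. Let $1\le\ell\le N$, and let $I\subset\{1,\dots,N\}$ have at most $\ell$ elements. We claim that, for some $C_1=C_1(\gamma)>1$,
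\begin{equation}\label{eq:block}
\PP\Big\{\exists\,y\in\R^N:\ |y_I|=1,\ \Big|\sum_{i=1}^Ny_iX_i\Big|\le\frac{c_1\delta}2\Big\}\le C_1^\ell\,Q_{N+32\ell}(\delta)^{1-\gamma}.
\end{equation}
Given such a $y$, let $J=\{i\in I:|y_i|\ge1/(2\sqrt\ell)\}$, so that $|y_J|^2\ge3/4$. For $i\in J$ write
\[
y_i=b_ia_i',\qquad b_i\in[1,1+\varepsilon],\qquad a_i'=\pm\frac{(1+\varepsilon)^{l_i}}{2\sqrt\ell},\qquad l_i\in\{0,1,2,\dots\}.
\]
Then $|a'|\ge1/2$ and
\[
\log(1+\varepsilon)\sum_{i\in J}l_i\le\sum_{i\in J}2\sqrt\ell\,|y_i|\le2\ell.
\]
Hence there are at most $C(\varepsilon)^\ell$ possible pairs $(J,a')$.

Fix one pair and condition on $(X_i)_{i\notin J}$. Let $P$ be the orthogonal projection whose kernel is their span. The vectors $PX_i$, $i\in J$, are conditionally independent, and $Q_{32\ell}(PX_i,\delta)\le Q_{N+32\ell}(X_i,\delta)$. With $a=a'/|a'|$ we have $|\sum_{i\in J}b_ia_iPX_i|\le c_1\delta$. Lemma \ref{lem:box} and a union bound over the pairs prove \eqref{eq:block}.

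Partition $\{1,\dots,N\}$ into at most $2N/\ell$ blocks of size at most $\ell$. Every unit vector has norm at least $\sqrt{\ell/(2N)}$ on some block. So \eqref{eq:block} gives
\[
\PP\Big\{\smin(\X)\le\frac{c_1\delta}2\sqrt{\frac\ell{2N}}\Big\}\le\frac{2N}\ell\,C_1^\ell\,Q_{N+32\ell}(\delta)^{1-\gamma}.
\]
Let $c_2=\min(1/32,\gamma/\log C_1)$. If $c_2m\ge1$, the theorem follows by taking $\ell=\lfloor c_2m\rfloor\ge c_2m/2$. If $c_2m<1$, it follows from \eqref{eq:standard} with any $c\le c_2$.
\end{proof}

\section{Prediction error}\label{sec:pred}

Corollary \ref{cor:DM} bounds the inverse Gram matrix of the whole sample, including its largest rows. These rows can then affect the inverse only through their number.

\begin{proof}[Proof of Theorem \ref{thm:stat}(ii)]
Let $n=N+1$ and let $\mathbf G$ be the Gram matrix of $X_0,\dots,X_N$. Consider the permutation invariant event
\[
\Omega=\big\{\mathbf G\succeq c\tau^2I,\ \ \dist(X_i,E)^2\ge c\tau^2\text{ for all }i\big\}.
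\]
Corollary \ref{cor:DM}, applied to $n\le k/4$ rows, and Lemma \ref{lem:flat} give $\PP(\Omega^c)\le C(\mathcal L\kappa)^{k/8}$ for a suitable $c$.

On $\Omega$ put $B=\mathbf G^{-1}$. Let $d_i$ be the distance from $X_i$ to the span of the other $N$ vectors, and let $y=(\langle X_i,\alpha^*\rangle)_{i=0}^N$. Block inversion gives $B_{00}=d_0^{-2}$ and $\langle X_0,\hat\alpha\rangle=-d_0^2\sum_{j\ge1}B_{0j}Y_j$. Thus
\begin{equation}\label{eq:loo}
\langle X_0,\hat\alpha-\alpha^*\rangle=-d_0^2\,\zeta,\qquad\zeta=(By)_0+\sum_{j\ge1}B_{0j}\xi_j.
\end{equation}

\emph{The factor $\zeta$.} By exchangeability,
\[
\E\zeta^21_\Omega=\frac1n\E\Big(|By|^2+\sigma^2\sum_{i\ne j}B_{ij}^2\Big)1_\Omega.
\]
Here $|By|^2\le\|B\|\,y^TBy\le|\alpha^*|^2/(c\tau^2)$, since $y^TBy$ is the squared norm of a projection of $\alpha^*$.

For the second term, let $(X_i,\chi_i)$ be independent copies of $(X,\chi)$. Put $U_i=\chi_iP_{E^\perp}X_i$, and let $\ell$ be the number of zero labels. Let $\Lambda$ be the diagonal matrix with entries $\dist(X_i,E)^2$, and let $H$ be the off-diagonal part of the Gram matrix of the $U_i$. Then $\mathbf G-\Lambda-H$ is the Gram matrix of the $P_EX_i$ plus a matrix supported on $\ell$ rows and $\ell$ columns. Therefore
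\[
\Lambda^{-1}-B=B(\mathbf G-\Lambda)\Lambda^{-1}=BH\Lambda^{-1}+L,\qquad\operatorname{rank}L\le h+2\ell.
\]
On $\Omega$, the matrices $B$, $\Lambda^{-1}$ and their difference have norm at most $1/(c\tau^2)$. Projecting onto the range of $L$ and onto its orthogonal complement, we get
\[
\sum_{i\ne j}B_{ij}^2\le\|\Lambda^{-1}-B\|_{HS}^2\le\frac{h+2\ell}{(c\tau^2)^2}+\frac{\|H\|_{HS}^2}{(c\tau^2)^4}.
\]
Now $\E\ell=n\PP\{\chi=0\}$ and $\E\|H\|_{HS}^2=nN\,\E\langle U,U'\rangle^2$. Hence $\tau^4\E\zeta^21_\Omega\le C^2\Delta^2$, and
\begin{equation}\label{eq:zeta}
\PP\big(\Omega\cap\{\tau^2|\zeta|>Cu\Delta\}\big)\le u^{-2}.
\end{equation}

\emph{The factor $d_0$.} Let $J=\{i:\dist(X_i,E)\le R\tau\}$. Let $\Pi$ be the orthogonal projection of $\R^J$ onto $\{a:\sum_{i\in J}a_iP_EX_i=0\}$. Its kernel has dimension at most $h$, so at most $2h$ indices have $\Pi_{ii}<1/2$. The vectors
\[
v_i=\sum_{j\in J}\Pi_{ij}X_j=\sum_{j\in J}\Pi_{ij}P_{E^\perp}X_j,\qquad i\in J,
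\]
satisfy $\sum_i|v_i|^2\le nR^2\tau^2$ and $\Pi_{ii}d_i\le|v_i|$. So the number of indices with $d_i>2uR\tau$ is at most $(n-\#J)+2h+n/u^2$. By exchangeability,
\[
\PP\{d_0>2uR\tau\}\le\PP\{\dist(X,E)>R\tau\}+\frac{2h}N+\frac1{u^2}.
\]
Together with \eqref{eq:loo} and \eqref{eq:zeta}, this proves the theorem.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{How sharp is the singular value bound?}

The factor $\sqrt{m/N}$ in Theorem \ref{thm:main} is optimal for $\log N\le m\le N$. Take standard Gaussian rows in dimension $p=N+2m$, and let $\delta$ be a small multiple of $\sqrt m$. Then $Q_{N+m}(\delta)\le e^{-10m}$, while $\smin(\X)$ is typically of order $m/\sqrt N$; see for example \cite[Corollary 1.4]{FP}.

The exponent $1-\gamma$ cannot be replaced by a number larger than $1$. To see this, let each row vanish with a small probability $Q$, and otherwise be a Gaussian vector of very large variance in dimension $p>2N$. Then $Q_{N+m}(\delta)$ is arbitrarily close to $Q$, and $\smin(\X)=0$ with probability at least $Q$. We do not know whether the theorem holds with $\gamma=0$.

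\subsection{What the small-ball assumption does not give}

Spreading alone bounds the estimation error, but it cannot make overfitting benign. Let $\Sigma=I$, and let $Z$ be a standard Gaussian vector whose first $N$ coordinates have been multiplied by $t\ge1$. The wSBA holds uniformly in $t$. Take $\alpha^*=0$ and standard Gaussian noise. As $t\to\infty$, the prediction converges to $\langle g,G^{-1}\xi\rangle$, where $g\in\R^N$ and $G\in\R^{N\times N}$ are independent and standard Gaussian. This does not tend to zero as $N$ grows, however large $p$ is.

Some upper information on the input is therefore necessary for prediction. Theorem \ref{thm:stat} asks for it only on an event of probability close to one, and only outside a subspace of small dimension.

\begin{thebibliography}{99}
\bibitem{ALSS} R. Adamczak, G. Lecu\'e, Z. Shang and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
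\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.
\bibitem{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.
\bibitem{Bec} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.} 102, 1975.
\bibitem{BL} H. Brascamp and E. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.} 20, 1976.
\bibitem{CCE} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 2009.
\bibitem{CL} G. Chinot and M. Lerasle. On the robustness of the minimum $\ell_2$ interpolator. arXiv:2003.05838.
\bibitem{DF} M. Dabagia and M. Fernandez. The smallest singular value of inhomogenous random rectangular matrices. arXiv:2408.14389.
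\bibitem{FLM} M. Fernandez, G. Livshyts and S. Mui. On the smallest singular value of log-concave random matrices. arXiv:2508.17745.
\bibitem{FP} M. Fernandez and A. R. Polavarapu. Intermediate singular values of random matrices under second-moment and anti-concentration assumptions. arXiv:2608.30722.
\bibitem{Fo} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580.
\bibitem{LS} G. Lecu\'e and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.
\bibitem{Liv} G. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. arXiv:1811.07038.
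\bibitem{MP} S. Mendelson and G. Paouris. Stable recovery and the coordinate small-ball behaviour of random vectors. arXiv:1904.08532.
\bibitem{RT} E. Rebrova and K. Tikhomirov. Coverings of random ellipsoids, and invertibility of matrices with i.i.d. heavy-tailed entries. \emph{Israel J. Math.} 227, 2018.
\bibitem{RV} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 2009.
\bibitem{Shang} Z. Shang. Benign overfitting without concentration. arXiv preprint, January 2021.
\bibitem{Tik} K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. arXiv:1409.7975.
\bibitem{TB} A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Ty} D. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 1987.
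\end{thebibliography}

\end{document}
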